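# THE BAHADUR EFFICIENCY AND THE RISK OF QUASI-LIKELIHOOD ESTIMATORS IN GARCH PROCESSES

Claude

*Autonomous unpublished manuscript*

Berkes and Horváth attached to a function $h$ a quasi-likelihood estimator of the GARCH$(p,q)$ parameters, whose limiting covariance depends on $h$ through one number $\tau$. We ask whether $\tau$ also governs error probabilities and mean squared errors. We consider stationary sequences with unbounded innovations satisfying $P\{|\varepsilon_0|\le t\}\asymp t^\mu$ and a moment condition, and smooth $h$ with an increasing scale score. For bounded scores we find the exact local large deviation rate. It is not determined by $\tau$, and the Bahadur and Pitman efficiencies can rank two estimators in opposite orders. If the score grows like $|y|^r$, $|\varepsilon_0|^r$ has an exponential moment and the volatility has a power tail, then error probabilities decay only like a power of $n$, which we determine. In the normal GARCH$(1,1)$ model, the normalized risk of their likelihood estimator converges to that of its normal limit if and only if $E|y_0|<\infty$. The same convergence always holds for their estimator based on the two-sided exponential density.

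**1. Introduction.** Let $p,q\ge1$ and consider the GARCH$(p,q)$ equations of Bollerslev (1986),

$$y_k=\sigma_k\varepsilon_k,\qquad \sigma_k^2=\omega+\sum_{1\le i\le p}\alpha_iy_{k-i}^2+\sum_{1\le j\le q}\beta_j\sigma_{k-j}^2,\tag{1.1}$$

with independent, identically distributed $\varepsilon_k$. The parameter is $\boldsymbol\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$. Let $U$ consist of the vectors $\mathbf u=(x,s_1,\dots,s_p,t_1,\dots,t_q)$ with coordinates in $[\underline u,\overline u]\subset(0,\infty)$ and $t_1+\dots+t_q\le\rho_0<1$. Define

$$c_0(\mathbf u)=\frac{x}{1-\sum_j t_j},\qquad \sum_{i\ge1}c_i(\mathbf u)z^i=\frac{\sum_i s_iz^i}{1-\sum_j t_jz^j},\qquad \hat w_k(\mathbf u)=c_0(\mathbf u)+\sum_{1\le i<k}c_i(\mathbf u)y_{k-i}^2 .$$

We write $w_k(\mathbf u)$ when the last sum runs over all $i\ge1$, so that $w_k(\boldsymbol\theta)=\sigma_k^2$. For a positive function $h$ and a fixed integer $m\ge0$, let $\hat{\boldsymbol\theta}_n$ be a measurable maximizer over $U$ of

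$$\hat L_n(\mathbf u)=\frac1n\sum_{m<k\le n}\log\big\{\hat w_k^{-1/2}(\mathbf u)\,h\big(y_k\hat w_k^{-1/2}(\mathbf u)\big)\big\}.\tag{1.2}$$

For $m=1$ these are the estimators of Berkes and Horváth (2004).

Vectors are rows, $|\cdot|$ is the Euclidean norm, and $x_\pm=\max(\pm x,0)$. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants. We assume that

(1.3) $\boldsymbol\theta$ is interior to $U$, the polynomials $\sum\alpha_iz^i$ and $1-\sum\beta_jz^j$ are coprime, and the top Liapounov exponent of (1.1) is negative.

The sequence $\{y_k\}$ is the stationary solution [Bougerol and Picard (1992)]. We also require, for some $s,\mu>0$, that

(1.4) $\varepsilon_0$ is unbounded, $E|\varepsilon_0|^s<\infty$, and $P\{|\varepsilon_0|\le t\}\asymp t^\mu$ for $0<t\le1$.

If $\varepsilon_0$ has a density that is positive and continuous at $0$, then $\mu=1$.

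The function $h$ is even, continuous, and three times continuously differentiable on $(0,\infty)$. Its scale score $\psi(y)=-1-yh'(y)/h(y)$ satisfies, for some $r\ge0$ and all $y>0$,

$$\begin{gathered}\psi(0+)=-1,\qquad \psi'(y)>0,\qquad \liminf_{y\to\infty}\psi(y)/y^r>0,\\ |\psi(y)|+y\psi'(y)+y^2|\psi''(y)|\le C(1+y^r).\end{gathered}\tag{1.5}$$

The normal density has $r=2$ and the two-sided exponential has $r=1$. Student densities and $(1+|y|)^{-\vartheta}$, $\vartheta>1$, have $r=0$. Finally,

$$E\psi(\varepsilon_0)=0\quad\text{and}\quad E\exp(s|\varepsilon_0|^r)<\infty\ \text{ for some }s>0.\tag{1.6}$$

The first part fixes the scale of the innovations. The second is void when $r=0$. Put

$$V=E\psi^2(\varepsilon_0),\qquad J=E\varepsilon_0\psi'(\varepsilon_0),\qquad \tau^2=\frac V{J^2},\qquad \mathbf A=E\frac{w_0'(\boldsymbol\theta)^Tw_0'(\boldsymbol\theta)}{w_0^2(\boldsymbol\theta)}.$$

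Under these conditions $\mathbf A$ is finite and nonsingular, and Theorem 1.2 of Berkes and Horváth (2004) gives

$$n^{1/2}(\hat{\boldsymbol\theta}_n-\boldsymbol\theta)\xrightarrow{\mathcal D}\mathbf N(\mathbf 0,4\tau^2\mathbf A^{-1}).\tag{1.7}$$

They concluded that different choices of $h$ can be compared through $\tau$ alone. Later comparisons, such as those of Francq, Lepage and Zakoïan (2011) and Fan, Qi and Xiu (2014), also rest on limit distributions. We ask whether $\tau$ still decides the comparison when efficiency is measured by the probability of an error of fixed size, as in Bahadur (1967), or by the mean squared error.

For regular M-estimators from independent data, the local exponential rate is determined by the asymptotic variance [cf. Jurečková and Kallenberg (1987) and Arcones (2006)]. For GARCH sequences, the closest result we know is Theorem 2.1 of Čížek, Härdle and Spokoiny (2009). It is an exponential upper bound, with unspecified constants, for the normal quasi-likelihood ratio. In their formulation the fitted variance at $\boldsymbol\theta$ is the true one, so the truncation in $\hat w_k$ does not appear. We know of no exact rates.

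Let $\lambda(\mathbf u)\in(0,1)$ solve $\sum_j t_j\lambda^{-j}=1$, and put

$$\gamma(\mathbf u)=\log\lambda(\mathbf u),\qquad \lambda_0=\lambda(\boldsymbol\theta),\qquad \mathbf e=\gamma'(\boldsymbol\theta).$$

The vector $\mathbf e$ is a positive multiple of $(0,\dots,0,\lambda_0^{-1},\dots,\lambda_0^{-q})$. Define

$$H=\Big(1-\frac{\mu V}{J}\Big)_+^2,\qquad I(\mathbf v)=\frac1{8\tau^2}\Big\{\mathbf v\mathbf A\mathbf v^T-H\,\frac{(\mathbf e\cdot\mathbf v)_-^2}{\mathbf e\mathbf A^{-1}\mathbf e^T}\Big\}.$$

Since $H<1$, we have $I(\mathbf v)>0$ for $\mathbf v\ne\mathbf0$.

THEOREM 1.1. *Let (1.3)–(1.6) hold with $r=0$. There are $c,C>0$ such that*

$$P\{|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|>t\}\le Cn^C\exp(-cnt^2)\qquad\text{for all }t>0,\ n>m.\tag{1.8}$$

*Moreover, for every closed set $\Gamma$ and every open set $O$,*

$$\limsup_{\delta\downarrow0}\limsup_{n\to\infty}\frac1{n\delta^2}\log P\{\hat{\boldsymbol\theta}_n-\boldsymbol\theta\in\delta\Gamma\}\le-\inf_\Gamma I,\tag{1.9}$$

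$$\liminf_{\delta\downarrow0}\liminf_{n\to\infty}\frac1{n\delta^2}\log P\{\hat{\boldsymbol\theta}_n-\boldsymbol\theta\in\delta O\}\ge-\inf_O I.\tag{1.10}$$

The normal limit (1.7) predicts only the first term of $I$. This prediction is correct in all directions if and only if $J\le\mu V$.

For example, let $q=1$ and let $a_\beta$ be the last diagonal entry of $\mathbf A^{-1}$. In the sense of (1.9) and (1.10),

$$\log P\{\hat\beta_{1,n}>\beta_1+\delta\}\sim-\frac{n\delta^2}{8\tau^2a_\beta},\qquad \log P\{\hat\beta_{1,n}<\beta_1-\delta\}\sim-\frac{n\delta^2}{8\tau_*^2a_\beta},\tag{1.11}$$

where $\tau_*^2=\tau^2/(1-H)$. The local Bahadur efficiency for $\beta_1$ is therefore governed by $\tau_*$. When $J>\mu V$ we have $\tau_*^2=1/(2\mu J-\mu^2V)>\tau^2$.

For $r>0$ we assume that, with some $\kappa>0$,

$$P\{\sigma_0>x\}\asymp x^{-\kappa},\qquad x\ge1.\tag{1.12}$$

Basrak, Davis and Mikosch (2002) give sufficient conditions for (1.12).

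THEOREM 1.2. *Let (1.3)–(1.6) and (1.12) hold with $r>0$, and put $\nu=(\kappa+m\mu)/r$. If $0<\delta<\operatorname{dist}(\boldsymbol\theta,\partial U)$, then*

$$P\{|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|>\delta\}\asymp P\{\hat{\boldsymbol\theta}_n\in\partial U\}\asymp n^{-\nu}.\tag{1.13}$$

*Furthermore,*

$$nE|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|^2\to4\tau^2\operatorname{tr}\mathbf A^{-1}\tag{1.14}$$

*if and only if $\nu>1$. If $\nu<1$, then $E|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|^2\asymp n^{-\nu}$.*

Both theorems are proved in Section 4.

REMARK 1.1. The second term of $I$ comes from a single calm period following high volatility. During such a period the score grows linearly in time. A period of length of order $n^{1/2}$ can therefore move the estimator as much as the rest of the sample does. The power law (1.13) comes from samples that begin at high volatility. Thus the truncation in $\hat w_k$, whose effect is almost surely $O(1/n)$ [Berkes and Horváth (2004), Lemma 4.7], can dominate the risk.

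REMARK 1.2. If $h$ is the density of $\varepsilon_0$, then $\mu=1$ and integration by parts gives $J=V$. For $r=0$ the likelihood estimator thus has $H=0$, and it attains the rate predicted by the Fisher information. For $r>0$, under (1.12), its exponential rate is zero for every fixed $m$.

**2. Examples.** For each $h$ we rescale the innovations so that $E\psi(\varepsilon_0)=0$. This does not change $\beta_j$, $a_\beta$, $\mu$ or $\kappa$.

EXAMPLE 2.1. Consider GARCH$(1,1)$ with normal innovations. Then $\mu=1$, and (1.12) holds with the positive solution $\kappa$ of $E(\alpha_1\varepsilon_0^2+\beta_1)^{\kappa/2}=1$ [Mikosch and Stărică (2000)]. This $\kappa$ is arbitrarily small near the boundary of the stationarity region.

Let $m=1$. The normal $h$ has $\nu=(\kappa+1)/2$, so (1.14) holds exactly when $E|y_0|<\infty$. The two-sided exponential $h$ has $\nu=\kappa+1$, so (1.14) always holds. For $\kappa<1$, the ratio of the risk of the likelihood estimator to that of the exponential one tends to infinity, although their values of $\tau^2$ are $1/2$ and $\pi/2-1$.

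If $m=0$, the likelihood estimator satisfies (1.14) exactly when $\kappa>2$, that is, when $\alpha_1+\beta_1<1$.

EXAMPLE 2.2. Let $h(y)=(1+|y|)^{-\vartheta}$ and $\mu=1$. With $Z=|\varepsilon_0|/(1+|\varepsilon_0|)$ we have

$$EZ=1/\vartheta,\qquad V=\vartheta^2EZ^2-1,\qquad J=\vartheta EZ(1-Z)=(\vartheta-1-V)/\vartheta.$$

Hence $H>0$ if and only if $\tau^2<(\vartheta+1)/(\vartheta-1)$. The right side is the value of $\tau^2$ when $h$ is proportional to the true density.

EXAMPLE 2.3. Let $q=1$ and let $\varepsilon_0$ be a multiple of a Student variable $T$ with 12 degrees of freedom. Then $E|T|=63\sqrt{12}/256$, $ET^2=6/5$, and the kurtosis is $15/4$. The functions

$$h_1(y)=(1+|y|/\vartheta)^{-\vartheta},\qquad h_2(y)=(1+y^2/\vartheta)^{-\vartheta/2}$$

both have $r=0$. As $\vartheta\to\infty$, their scores tend to $|y|-1$ and $y^2-1$. Dominated convergence gives the following limits, rounded to three decimals.

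| | $J$ | $V$ | $\tau^2$ | $\tau_*^2$ |
|---|---|---|---|---|
| $h_1$ | 1 | 0.651 | 0.651 | 0.741 |
| $h_2$ | 2 | 2.750 | 0.688 | 0.688 |

For large $\vartheta$, the estimator of $\beta_1$ based on $h_1$ has the smaller asymptotic variance. By (1.11), for every sufficiently small $\delta$ it is nevertheless exponentially more likely to miss $\beta_1$ by more than $\delta$.

**3. Preliminary results.** From now on (1.3)–(1.6) hold, and $c,C$ are positive constants that may change from line to line. Sums without a range run over $m<k\le n$. Events hold *with overwhelming probability* if their complements have probability at most $Ce^{-cn}$.

We use two known facts.

(a) If $\mathbf u\in U$ and $w_0(\mathbf u)=\sigma_0^2$ a.s., then $\mathbf u=\boldsymbol\theta$ [Berkes and Horváth (2004), Lemma 3.1].

(b) Write (1.1) in the state space form $\mathbf Z_{k+1}=\mathbf M_k\mathbf Z_k+\text{const}$, where $\mathbf M_k$ is a function of $\varepsilon_k$. For small $s>0$ we have $E|\mathbf Z_0|^s+E|y_0|^{2s}<\infty$ and $E\|\mathbf M_\ell\cdots\mathbf M_1\|^s\le Ce^{-c\ell}$ [Berkes, Horváth and Kokoszka (2003), Lemma 2.3 and its proof].

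LEMMA 3.1. *We have $c_i(\mathbf u)=b_i(\mathbf u)\lambda^i(\mathbf u)$, where $\log b_i$ and its derivatives up to order three are bounded uniformly in $i\ge0$ and $\mathbf u\in U$.*

PROOF. The generating function of $b_1,b_2,\dots$ has denominator $1-\sum_j t_j\lambda^{-j}z^j$. The numbers $t_j\lambda^{-j}$ are positive and sum to one, so its only zero in $|z|\le1$ is the simple zero $z=1$. By compactness, this remains true in a disc $|z|\le1+\eta$ common to all $\mathbf u$. The residue theorem gives

$$b_i(\mathbf u)=\frac{\sum_j s_j\lambda^{-j}}{\sum_j jt_j\lambda^{-j}}+O\big((1+\eta)^{-i}\big).$$

The remainder is an integral over $|z|=1+\eta$, so its derivatives obey the same bound. The limit and each $b_i$ are smooth and positive on $U$, and the lemma follows. □

Put $\pi_{k,0}=c_0/\hat w_k$ and $\pi_{k,i}=c_iy_{k-i}^2/\hat w_k$ for $1\le i<k$. These weights sum to one. Define

$$N_k(\mathbf u)=\sum_ii\,\pi_{k,i}(\mathbf u),\qquad z_k(\mathbf u)=\frac12\log\frac{\sigma_k^2}{\hat w_k(\mathbf u)},\qquad \mathbf d_k(\mathbf u)=-z_k'(\mathbf u).$$

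Thus $N_k$ is the mean age of the observations that make up $\hat w_k$. Let $\mathbf d_k=\mathbf d_k(\boldsymbol\theta)$ and $\iota_k=z_k(\boldsymbol\theta)\ge0$. Lemma 3.1 gives, for $j=1,2,3$,

$$\mathbf d_k(\mathbf u)=\tfrac12N_k(\mathbf u)\gamma'(\mathbf u)+O(1),\qquad |z_k^{(j)}(\mathbf u)|\le C\sum_i(1+i)^j\pi_{k,i}(\mathbf u)\le Ck^j.\tag{3.1}$$

Jensen's inequality, applied to $\hat w_k(\boldsymbol\theta)/\hat w_k(\mathbf u)=\sum_i\pi_{k,i}(\mathbf u)c_i(\boldsymbol\theta)/c_i(\mathbf u)$, gives

$$z_k(\mathbf u)\ge-\tfrac12\{\gamma(\mathbf u)-\gamma(\boldsymbol\theta)\}N_k(\mathbf u)-C.\tag{3.2}$$

Let $X_k=\log|\varepsilon_k|$ and $\phi(z)=\text{const}-\log\{e^zh(e^z)\}$, with the constant chosen so that $\min\phi=1$. Then

$$\phi'(z)=\psi(e^z),\qquad \phi''>0,\qquad |\phi'|\le C\phi,\qquad |\phi^{(j)}(z)|\le C(1+e^{rz}),\quad j=1,2,3.$$

By (1.4) and (1.6), $|X_0|$ and $\phi(X_0)$ have exponential moments. The estimator minimizes

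$$\Phi_n(\mathbf u)=\sum\phi(X_k+z_k(\mathbf u)),$$

and $-\Phi_n'(\mathbf u)=\sum\psi_k(\mathbf u)\mathbf d_k(\mathbf u)$, where $\psi_k(\mathbf u)=\phi'(X_k+z_k(\mathbf u))$.

Next let $W_k(\lambda)=1+\sum_{1\le i<k}\lambda^iy_{k-i}^2$, so that $\hat w_k(\mathbf u)\asymp W_k(\lambda(\mathbf u))$. For $\lambda\le1$ we have $W_{k+1}\ge\lambda(W_k+y_k^2)$. Since $y_k^2\ge c\varepsilon_k^2W_k(\lambda_0)$,

$$W_{k+1}(\lambda_0)\ge\lambda_0e^{\zeta_k}W_k(\lambda_0),\qquad \zeta_k=\log\{1+c\min(\varepsilon_k^2,1)\}.\tag{3.3}$$

LEMMA 3.2. *There is $C_1\ge1$ such that, for all $\mathbf u\in U$, $x\ge1$ and all sample paths,*

$$\sum_{1\le k\le n}N_k(\mathbf u)1\{N_k(\mathbf u)>C_1x,\ \psi_k(\mathbf u)>0\}\le C\,\#\{1\le k\le n:N_k(\mathbf u)>x\}.$$

PROOF. Take $\lambda=\lambda(\mathbf u)$ and $G_k=W_k^{-1}\sum_{1\le i<k}i\lambda^iy_{k-i}^2$. Then $G_k/C_0\le N_k\le C_0G_k$ for some $C_0\ge1$. The identity $G_{k+1}W_{k+1}=\lambda G_kW_k+W_{k+1}-1$ yields

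$$G_{k+1}\le1+G_kW_k/(W_k+y_k^2).$$

If $\psi_k>0$, then $y_k^2\ge cW_k$. Hence, for $x'\ge0$,

$$(G_{k+1}-x')_+-(G_k-x')_+\le1\{G_k>x'-1\}-c(G_k-x')_+1\{\psi_k>0\}.$$

Sum over $k$, using $G_1=0$, and take $x'=C_0x+1$. If $G_k>x'-1$, then $N_k>x$. If $N_k>2C_0x'$, then $N_k\le2C_0(G_k-x')$. So $C_1=4C_0^2$ works. □

The next lemma is a Vitali covering argument.

LEMMA 3.3. *For each finite interval $\mathcal I$ of integers, let the event that $\mathcal I$ is "bad" depend only on $\{\varepsilon_j,j\in\mathcal I\}$ and have probability at most $\varrho_{|\mathcal I|}$, where $\sum_\ell\varrho_\ell<\infty$. Let $T_k$ be the length of the longest bad interval ending at $k-1$, or $0$ if there is none. If $f$ is nondecreasing and $f(0)=0$, then*

$$E\exp\Big(\sum_{1\le k\le n}f(T_k)\Big)\le\exp\Big(n\sum_{\ell\ge1}\varrho_\ell\,(e^{2\ell f(\ell)}-1)\Big).$$

PROOF. Go through the nonempty intervals $[k-T_k,k-1]$, $1\le k\le n$, in order of decreasing length, and keep those that are disjoint from all intervals already kept. Every interval meets a kept interval $\mathcal I$ that is at least as long. Given $\mathcal I$, there are fewer than $2|\mathcal I|$ possible right endpoints for it. Thus

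$$\exp\Big(\sum_{1\le k\le n}f(T_k)\Big)\le\prod_{\mathcal I\text{ kept}}(1+x_{\mathcal I}),\qquad x_{\mathcal I}=e^{2|\mathcal I|f(|\mathcal I|)}-1.$$

The product is at most the sum of $\prod x_{\mathcal I}1\{\mathcal I\text{ bad}\}$ over all families of disjoint intervals ending in $\{0,\dots,n-1\}$. By independence, its mean is at most $\prod_{\mathcal I}(1+\varrho_{|\mathcal I|}x_{\mathcal I})$, taken over all intervals with these endpoints. □

Fix $\rho$ with $\max_U\lambda<\rho<1$. Let $\mathcal Y$ be the set of nonnegative sequences with finite norm $\|\mathbf x\|=\sum_{i\ge1}\rho^i|x_i|$. Put

$$\mathbf Y_k=(y_{k-1}^2,y_{k-2}^2,\dots),\qquad \hat{\mathbf Y}_k=(y_{k-1}^2,\dots,y_1^2,0,\dots).$$

By Lemma 3.1, $\mathbf d_k(\mathbf u)$ is a fixed continuous function of $(\hat{\mathbf Y}_k,\mathbf u)$. Its value at $(\mathbf Y_0,\boldsymbol\theta)$ has second moment matrix $\mathbf B=\mathbf A/4$.

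LEMMA 3.4. (i) *If $F$ is bounded and continuous on $\mathcal Y$ and $\eta>0$, then $|n^{-1}\sum F(\hat{\mathbf Y}_k)-EF(\mathbf Y_0)|\le\eta$ with overwhelming probability.*

(ii) *Let $\mathcal K$ be a compact metric space and $G\ge0$ a continuous function on $\mathcal Y\times\mathcal K$, with $P\{G(\mathbf Y_0,x)>0\}>0$ for every $x\in\mathcal K$. There is $c>0$ such that, with overwhelming probability, for every $x\in\mathcal K$ we have $G(\hat{\mathbf Y}_k,x)\ge c$ for at least $cn$ indices $k\le n$.*

PROOF. (i) Define $\mathbf Y_k^{(\ell)}$ by starting (1.1) from the zero state at time $k-\ell$ and setting the coordinates after the $\ell$th equal to zero. By (b), $E\|\mathbf Y_k-\mathbf Y_k^{(\ell)}\|^s\le Ce^{-c\ell}$. With this $c$, call $[k-\ell,k-1]$ bad if

$$\|\mathbf Y_k^{(\ell)}-\mathbf Y_k^{(\ell-1)}\|>e^{-c\ell/(2s)}.$$

We may take $\varrho_\ell=Ce^{-c\ell/2}$. Apply Lemma 3.3 with $f(\ell)=(c/8)1\{\ell>M\}$. For large $M$ it shows that, with overwhelming probability, $T_k>M$ for at most $\eta n$ indices. For the other indices,

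$$\|\mathbf Y_k-\mathbf Y_k^{(M)}\|\le\eta_M:=\sum_{\ell>M}e^{-c\ell/(2s)}.$$

Also, $\|\mathbf Y_k-\hat{\mathbf Y}_k\|=\rho^{k-1}\|\mathbf Y_1\|<\eta_M$ for all $k\ge\eta n$ with overwhelming probability.

So, apart from $2\eta n$ indices, $F(\hat{\mathbf Y}_k)$ lies between the infimum and the supremum of $F$ over the open ball of radius $2\eta_M$ about $\mathbf Y_k^{(M)}$. These form bounded, stationary, $M$-dependent sequences whose means tend to $EF(\mathbf Y_0)$ as $M\to\infty$. Hoeffding's inequality proves (i), since $\eta$ is arbitrary.

(ii) For each $x$, choose a point in the support of $\mathbf Y_0$ at which $G(\cdot,x)>0$. Then $G$ is bounded away from zero on a product of neighborhoods $O\times O'$. Apply (i) to a continuous $F$ with $0\le F\le1_O$ and $EF(\mathbf Y_0)>0$, and cover $\mathcal K$ by finitely many of the sets $O'$. □

From now on, for a given $a>0$, an interval $\mathcal I$ is bad if $\sum_{j\in\mathcal I}\zeta_j\le a|\mathcal I|$, and $T_k$ refers to this choice. By Markov's inequality we may take $\varrho_\ell=\varrho(a)^\ell$, where

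$$\varrho(a)=E\exp(1-\zeta_0/a)\to0\qquad\text{as }a\downarrow0 .$$

LEMMA 3.5. *For each $a>0$ there are a constant $C_a$ and a neighborhood of $\boldsymbol\theta$ in which*

$$\sum_i(1+i)^j\pi_{k,i}(\mathbf u)\le(T_k+2)^j+C_a,\qquad j=1,2,3,\quad k\ge1.$$

PROOF. For $T_k+2\le i<k$, (3.3) gives

$$\lambda_0^iy_{k-i}^2\le\lambda_0^{i-1}W_{k-i+1}(\lambda_0)\le e^{-a(i-1)}W_k(\lambda_0).$$

The ratio $\sum_{\ell\le i<k}\lambda^iy_{k-i}^2/W_k(\lambda)$ increases with $\lambda$. Hence, if $\lambda(\mathbf u)\le\lambda_0e^{a/2}$ and $\ell\ge T_k+2$,

$$\sum_{i\ge\ell}\pi_{k,i}(\mathbf u)\le C\sum_{i\ge\ell}e^{ai/2}e^{-a(i-1)}.$$

The terms with $i\ge T_k+2$ therefore contribute at most $C_a$. □

LEMMA 3.6. *We have*

$$e^{2\iota_k}-1\le C\lambda_0^k\sigma_1^2/W_k(\lambda_0),\tag{3.4}$$

*and $\sum_{k\ge1}\iota_k$ has an exponential moment.*

PROOF. Lemma 3.1 gives $\sigma_k^2-\hat w_k(\boldsymbol\theta)\le C\lambda_0^k\sigma_1^2$, which proves (3.4). Hence $\sum_{k>k_0}\iota_k\le C$ for $k_0=\lceil C\log(2+\sigma_1)\rceil$, and $\iota_1\le Ck_0$.

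Also $\sigma_{k+1}^2\le C(\sigma_k^2+y_k^2)$ and $\hat w_{k+1}(\boldsymbol\theta)\ge\alpha_1y_k^2$, so $\iota_{k+1}\le C+|X_k|$. Therefore

$$\sum_{k\ge1}\iota_k\le\sum_{1\le k\le k_0}(C+|X_k|).$$

The summands are independent of each other and of $k_0$. They have an exponential moment, and by (b) so does $k_0$. □

**4. Proofs.** Let $\Delta_n=\Phi_n(\boldsymbol\theta)-\sum\phi(X_k)$. The first lemma follows the usual Chernoff approach to minimum contrast estimators [cf. Golubev and Spokoiny (2009)].

LEMMA 4.1. *For all $x\ge0$,*

$$P\{\Delta_n\le n,\ cn|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|^2>(\Delta_n)_++x\}\le Cn^Ce^{-cx}.$$

PROOF. Put $R(z)=\phi(X_0)-\phi(X_0+z)$. We first show that, for some $s,c^*>0$,

$$Ee^{sR(z)}\le\exp\{-c^*\min(z^2,1)\}\qquad\text{for all }z.\tag{4.1}$$

The variable $R_Z^*=\max(-1,\sup_{|z|\ge Z}R(z))$ is at most $\phi(X_0)$ and decreases to $-1$ as $Z\to\infty$. Fix $Z$ with $ER_Z^*<0$. Then $E\exp(sR_Z^*)<1$ for all small $s>0$. For $|z|\le Z$ we have $|R(z)|\le C|z|(1+|\varepsilon_0|^r)$, and $ER(z)\le-cz^2$ by (1.6) and $\phi''>0$. Thus $Ee^{sR(z)}\le1-csz^2+Cs^2z^2$ for small $s$, and (4.1) follows.

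Next apply Lemma 3.4(ii) on $\mathcal K=\{(t,\mathbf v):t\ge0,\ |\mathbf v|=1,\ \boldsymbol\theta+t\mathbf v\in U\}$ to

$$G(\hat{\mathbf Y}_k,(t,\mathbf v))=\Big|\int_0^1\mathbf v\cdot\mathbf d_k(\boldsymbol\theta+t't\mathbf v)\,dt'\Big|.$$

The positivity condition holds by (a) for $t>0$, and by the nonsingularity of $\mathbf A$ for $t=0$. We obtain $|z_k(\mathbf u)-\iota_k|\ge c|\mathbf u-\boldsymbol\theta|$ for $cn$ indices. By (3.4), $\iota_k\le n^{-2}$ for all $k\ge cn/2$ with overwhelming probability. So, with overwhelming probability, for all $\mathbf u\in U$ and all $\mathbf v$,

$$\sum\min(z_k^2(\mathbf u),1)\ge cn|\mathbf u-\boldsymbol\theta|^2-1,\qquad \sum(\mathbf v\cdot\mathbf d_k)^2\ge cn|\mathbf v|^2.\tag{4.2}$$

Take an $n^{-3}$-net in $U$ with at most $Cn^C$ points. Since $z_k(\mathbf u)$ depends only on the past, (4.1) shows that

$$\exp\Big\{s\Big(\sum\phi(X_k)-\Phi_n(\mathbf u)\Big)+c^*\sum\min(z_k^2(\mathbf u),1)\Big\}$$

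has mean at most one. Outside an event of probability $Cn^Ce^{-sx}+Ce^{-cn}$, every net point therefore satisfies

$$\Phi_n(\mathbf u)-\sum\phi(X_k)\ge cn|\mathbf u-\boldsymbol\theta|^2-x-C.$$

With overwhelming probability $\sum\phi(X_k)\le Cn$. If also $\Delta_n\le n$, then $\Phi_n(\hat{\boldsymbol\theta}_n)\le\Phi_n(\boldsymbol\theta)\le Cn$. By (3.1) and $|\phi'|\le C\phi$, we have $|(\log\Phi_n)'|\le Cn$. The net point nearest to $\hat{\boldsymbol\theta}_n$ thus has $\Phi_n(\mathbf u)\le\Phi_n(\boldsymbol\theta)+C$. It follows that

$$cn|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|^2\le\Delta_n+x+C.$$

Shift $x$ by a constant. The event in the lemma is empty for $x>Cn$, so the term $Ce^{-cn}$ can be absorbed. □

PROOF OF THEOREM 1.1. Since $r=0$, the functions $\phi',\phi'',\phi'''$ are bounded and $\Delta_n\le C\sum\iota_k$. Lemmas 3.6 and 4.1 give (1.8). Define

$$g(\mathbf v)=\frac{(J-\mu V)_+(\mathbf e\cdot\mathbf v)_-}{\mathbf e\mathbf B^{-1}\mathbf e^T},\qquad \boldsymbol\xi(\mathbf v)=\frac{J\mathbf v+g(\mathbf v)\,\mathbf e\mathbf B^{-1}}{V}.$$

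With $g=g(\mathbf v)$ and $\boldsymbol\xi=\boldsymbol\xi(\mathbf v)$ we have

$$I(\mathbf v)=J\boldsymbol\xi\mathbf B\mathbf v^T-\tfrac V2\boldsymbol\xi\mathbf B\boldsymbol\xi^T=\tfrac V2\boldsymbol\xi\mathbf B\boldsymbol\xi^T+\mu g\,(\mathbf e\cdot\mathbf v)_-,\tag{4.3}$$

since all three expressions equal $(J^2\mathbf v\mathbf B\mathbf v^T-g^2\mathbf e\mathbf B^{-1}\mathbf e^T)/(2V)$.

*The upper bound.* Fix $R\ge1$ and $0<\eta<1$. We choose $a$, then $M$, then $\delta$ small, and finally let $n\to\infty$. In this part $C$ may depend on $R$, but not on $\eta,a,M,\delta$ or $n$.

Put $K=(R^2+1)/\eta$ and choose $a$ with $\varrho(a)\le e^{-2K-1}$. Let

$$S_k=\min(1,\delta T_k)1\{T_k>M\}.$$

Lemma 3.3 and the inequality $e^x-1\le xe^x$ give, for large $M$,

$$E\exp\Big(K\sum_{1\le k\le n}S_k^2\Big)\le\exp\Big(2Kn\delta^2\sum_{\ell>M}\ell^3e^{-\ell}\Big)\le e^{n\delta^2}.$$

We also take $M\ge C_a+2$. By Lemma 3.5 and (3.1), near $\boldsymbol\theta$,

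$$N_k(\mathbf u)\le2\max(T_k,M),\qquad |\mathbf d_k(\mathbf u)|\le C_2\max(T_k,M),\tag{4.4}$$

where $C_2$ does not depend on $a$ or $M$. Let $\bar{\mathbf d}_k$ be $\mathbf d_k$ with its coordinates truncated at $\pm C_2M$. Let $\Omega_n$ be the event

$$\sum_{1\le k\le n}S_k^2\le\eta n\delta^2,\qquad \sum\iota_k\le Cn\delta^2,\qquad \Big|\frac1n\sum\bar{\mathbf d}_k^T\bar{\mathbf d}_k-\mathbf B\Big|\le\eta .$$

The exponential moment above and Lemmas 3.6 and 3.4(i) give $P(\Omega_n^c)=O(e^{-R^2n\delta^2})$ for large $M$ and small $\delta$.

Fix $\mathbf u=\boldsymbol\theta+\delta\mathbf v$ with $|\mathbf v|\le R$, and let $t=\gamma(\mathbf u)-\gamma(\boldsymbol\theta)$. For real $x$, write $x^*=Jx/V$ if $x\ge0$ and $x^*=\min(J/V,\mu)x$ if $x<0$. Then $\boldsymbol\xi(\mathbf v)\cdot\mathbf e=(\mathbf e\cdot\mathbf v)^*$. We can therefore choose $\tilde{\boldsymbol\xi}=\boldsymbol\xi(\mathbf v)+O(\delta)$ with $\delta\tilde{\boldsymbol\xi}\cdot\gamma'(\mathbf u)=t^*$. By (3.1),

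$$\delta\tilde{\boldsymbol\xi}\cdot\mathbf d_k(\mathbf u)=\tfrac12t^*N_k(\mathbf u)+O(\delta).\tag{4.5}$$

Let $\chi_k$ be the left side of (4.5), except that $\chi_k=0$ when $t\ge0$ and $N_k(\mathbf u)>C_1/\delta$. By (4.5) and Lemma 3.2, the omitted indices contribute at most $C\delta\,\#\{k\le n:N_k(\mathbf u)>1/\delta\}$ to $-\delta\tilde{\boldsymbol\xi}\cdot\Phi_n'(\mathbf u)$. By (4.4), every index counted here has $S_k\ge1/2$. Hence, on $\Omega_n$,

$$\sum\chi_k\psi_k(\mathbf u)\ge-C|\Phi_n'(\mathbf u)|-C\eta n\delta^2.\tag{4.6}$$

Put $\Lambda(\chi,z)=\log E\exp\{\chi\phi'(X_0+z)\}$ and $\Lambda_k=\Lambda(\chi_k,z_k(\mathbf u))$. As $\chi_k$ and $z_k(\mathbf u)$ depend only on the past,

$$E\exp\Big(\sum\{\chi_k\psi_k(\mathbf u)-\Lambda_k\}\Big)=1.\tag{4.7}$$

The function $\Psi(z)=E\phi'(X_0+z)$ is bounded and Lipschitz, and $\Psi(z)=Jz+O(z^2)$. For bounded $\chi$,

$$\Lambda(\chi,z)=\chi\Psi(z)+\tfrac V2\chi^2+O\big(\chi^2\min(|z|,1)+|\chi|^3\big).$$

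Write $F(\mathbf d)=\frac V2(\boldsymbol\xi(\mathbf v)\cdot\mathbf d)^2-J(\boldsymbol\xi(\mathbf v)\cdot\mathbf d)(\mathbf v\cdot\mathbf d)$. We distinguish three cases.

1. If $T_k\le M$, then $\bar{\mathbf d}_k=\mathbf d_k$. Up to errors bounded by $C_M\delta^2$, we have $\chi_k=\delta\boldsymbol\xi(\mathbf v)\cdot\mathbf d_k$ and $z_k(\mathbf u)=\iota_k-\delta\mathbf v\cdot\mathbf d_k$. So $\Lambda_k\le\delta^2F(\bar{\mathbf d}_k)+C_M(\delta^3+\delta\iota_k)$.

2. If $M<T_k\le1/\delta$, then $|\chi_k|+|z_k(\mathbf u)-\iota_k|\le CS_k$ by (4.4). So $\Lambda_k\le CS_k\{S_k+\min(\iota_k,1)\}$.

3. If $T_k>1/\delta$, then $S_k=1$, and we claim that $\Lambda_k\le C$. For $t\ge0$ this holds because $|\chi_k|\le C$. For $t<0$, relations (4.5), (3.2) and $\mu t\le t^*<0$ give $-\mu z_k(\mathbf u)-C\le\chi_k\le C$. Let $y^*$ be the positive zero of $\psi$. For $\chi<0$, the bound $\psi\ge-1$ and (1.4) yield
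$$e^{\Lambda(\chi,z)}\le1+e^{-\chi}P\{|\varepsilon_0|e^z\le y^*\}\le1+Ce^{-\chi-\mu z},$$
which proves the claim.

In the last two cases we also have $\delta^2|F(\bar{\mathbf d}_k)|\le C\delta^2M^2\le CS_k^2$. Adding the bounds and using (4.3), we get on $\Omega_n$, for small $\delta$,

$$\begin{aligned}\sum\Lambda_k&\le\delta^2\sum F(\bar{\mathbf d}_k)+C\sum S_k^2+C\Big(\sum S_k^2\sum\iota_k\Big)^{1/2}+C_Mn\delta^3\\&\le-n\delta^2\{I(\mathbf v)-C\eta^{1/2}\}.\end{aligned}\tag{4.8}$$

Take an $n^{-3}$-net in $\{\boldsymbol\theta+\delta\mathbf v:\mathbf v\in\Gamma,\ |\mathbf v|\le R\}$. If $\hat{\boldsymbol\theta}_n$ lies in this set, then $\Phi_n'(\hat{\boldsymbol\theta}_n)=\mathbf0$. Since $|\Phi_n''|\le Cn^3$ by (3.1), some net point has $|\Phi_n'(\mathbf u)|\le C$. Now (4.6)–(4.8), Markov's inequality and (1.8) give

$$P\{\hat{\boldsymbol\theta}_n-\boldsymbol\theta\in\delta\Gamma\}\le Cn^C\exp\Big\{-n\delta^2\Big(\inf_\Gamma I-C\eta^{1/2}\Big)\Big\}+P(\Omega_n^c)+Cn^Ce^{-cR^2n\delta^2},$$

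with $c$ independent of $R$. Let $n\to\infty$, $\delta\to0$, $\eta\to0$ and $R\to\infty$, in this order. This proves (1.9).

*The lower bound.* Fix $\mathbf v_0\in O$ and $b>(\mathbf e\cdot\mathbf v_0)_-$. Put

$$g=g(\mathbf v_0),\quad \boldsymbol\xi=\boldsymbol\xi(\mathbf v_0),\quad \ell=\lfloor2(gn\delta)^{1/2}\rfloor,\quad n_1=n-2\ell,\quad n_2=n-\ell.$$

Choose $K\ge1$ with $\alpha_1K^2\min_U\lambda\ge2$. Now let $\chi_k$ denote $\boldsymbol\xi\cdot\mathbf d_k$ truncated at $\pm\delta^{-1/2}$.

We define a probability $Q$ under which $\{\varepsilon_k,k\le m\}$ keeps its law. Given the past, $\varepsilon_k$ has the law of $\varepsilon_0$ modified as follows.

1. For $m<k\le n_1$, it is reweighted by the density $1+\delta\chi_k\psi(\cdot)$.
2. For $n_1<k\le n_2$, it is conditioned on $|\varepsilon_0|\ge K$.
3. For $k=n_2+j$, $1\le j\le\ell$, it is conditioned on $|\varepsilon_0|\le n^{-1}e^{-b\delta j/2}$.

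If $g=0$, the last two stages are absent.

Fix $a$ with $\varrho(a)\le1/4$. For small $\delta$ the densities of the first stage lie in $[1/2,2]$, and in the second stage $\zeta_k$ takes its largest possible value. So an interval $\mathcal I\subset(-\infty,n_2]$ is bad with $Q$-probability at most $2^{-|\mathcal I|}$. Thus $T_k$, $k\le n_2+1$, has uniformly exponential tails under $Q$.

By the chain rule and (1.4), the relative entropy $\mathcal H$ of $Q$ with respect to $P$ satisfies

$$\mathcal H\le(1+C\delta^{1/2})\frac{V\delta^2}2\sum_{m<k\le n_1}E_Q(\boldsymbol\xi\cdot\mathbf d_k)^2+\frac{\mu b\delta\ell^2}4+C\ell\log n.\tag{4.9}$$

By Lemma 3.5, $\mathcal H\le Cn\delta^2$ for large $n$. We use the standard inequality

$$Q(\mathcal E)\log\{1/P(\mathcal E)\}\le\mathcal H+\log2,\tag{4.10}$$

valid for every event $\mathcal E$. All limits below are taken as $n\to\infty$ and then $\delta\to0$. The symbol $o(1)$ refers to $Q$-probability, uniformly over $\mathbf u=\boldsymbol\theta+\delta\mathbf v$ with $\mathbf v$ in a bounded set.

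By (4.10) and (1.8), $\hat{\mathbf v}=(\hat{\boldsymbol\theta}_n-\boldsymbol\theta)/\delta$ is tight under $Q$. By (4.10), events of overwhelming probability have $Q$-probability tending to one. Lemma 3.4(i), truncation and the moment bounds on $T_k$ therefore give

$$\frac1n\sum_{m<k\le n_1}\mathbf d_k^T\mathbf d_k\to\mathbf B\qquad\text{in }L^1(Q).\tag{4.11}$$

We now evaluate the score in each stage. In the first stage, Taylor's formula, (3.1) and Lemma 3.5 give

$$\begin{aligned}\psi_k(\mathbf u)\mathbf d_k(\mathbf u)={}&\psi(\varepsilon_k)\{\mathbf d_k+\delta\mathbf v\,\mathbf d_k'(\boldsymbol\theta)\}-\delta\phi''(X_k)(\mathbf v\cdot\mathbf d_k)\mathbf d_k\\&+O\big(\delta^2(1+T_k)^3+\iota_k(1+T_k)\big).\end{aligned}$$

By (3.4), $\sum\iota_k\le C\sigma_1^2$, and the law of $\sigma_1$ is unchanged. Under $Q$, the conditional means of $\psi(\varepsilon_k)$ and $\phi''(X_k)$ are $\delta V\chi_k$ and $J+O(\delta^{1/2})$. Subtracting these means leaves martingales with $L^2$ norm $O(n^{1/2})$. Since $|\chi_k-\boldsymbol\xi\cdot\mathbf d_k|\le\delta^{1/2}(\boldsymbol\xi\cdot\mathbf d_k)^2$, (4.11) yields

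$$\frac1{n\delta}\sum_{m<k\le n_1}\psi_k(\mathbf u)\mathbf d_k(\mathbf u)=(V\boldsymbol\xi-J\mathbf v)\mathbf B+o(1)=J(\mathbf v_0-\mathbf v)\mathbf B+g\mathbf e+o(1).\tag{4.12}$$

The second stage has $O(n^{1/2})$ terms, each bounded by $C(1+T_k)$. After division by $n\delta$ it contributes $o(1)$.

Suppose that $g>0$ and consider the third stage. The choice of $K$ ensures that $y_{n_2}^2\ge\sigma_{n_2}^2$ and, for large $n$,

$$\lambda^j(\mathbf u)y_{n_2}^2\ge c2^\ell\ge n,\qquad j\le\ell,\ \mathbf u\in U.$$

By Lemma 3.1, the numbers $x_j=\sigma_{n_2+j}^2/(\lambda_0^jy_{n_2}^2)$ satisfy $x_j\le C+Cn^{-2}\sum_{1\le i<j}x_i$. They are therefore bounded, and

$$y_{n_2+j}^2\le Cn^{-2}(\lambda_0e^{-b\delta})^jy_{n_2}^2.\tag{4.13}$$

Lemma 3.1 also gives $\pi_{n_2+j,j+i}(\mathbf u)\le C\pi_{n_2+1,1+i}(\mathbf u)$ for $i\ge0$, because $y_{n_2}^2\ge1$. Hence

$$N_{n_2+j}(\mathbf u)\le j+CN_{n_2+1}(\mathbf u).\tag{4.14}$$

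By (3.1), the third stage contributes $-g_n(\mathbf u)\gamma'(\mathbf u)+o(1)$ after division by $n\delta$, where

$$g_n(\mathbf u)=-\frac1{2n\delta}\sum_{1\le j\le\ell}\psi_{n_2+j}(\mathbf u)N_{n_2+j}(\mathbf u).$$

Since $-1\le\psi\le C$ and $\ell^2/(4n\delta)\to g$, (4.14) shows that

$$-C-o(1)\le g_n(\mathbf u)\le g+o(1).\tag{4.15}$$

If $\lambda(\mathbf u)\ge\lambda_0e^{-b\delta}$, we can say more. By (4.13) and $\hat w_{n_2+j}(\mathbf u)\ge c\lambda^j(\mathbf u)y_{n_2}^2$,

$$\frac{y_{n_2+j}^2}{\hat w_{n_2+j}(\mathbf u)}\le\frac C{n^2},\qquad \sum_{i<j}\pi_{n_2+j,i}(\mathbf u)\le\frac Cn .$$

So $\psi_{n_2+j}(\mathbf u)\to-1$ uniformly and $N_{n_2+j}(\mathbf u)\ge j(1-C/n)$. Therefore

$$g_n(\mathbf u)=g+o(1)\qquad\text{if }\lambda(\mathbf u)\ge\lambda_0e^{-b\delta}.\tag{4.16}$$

If $g=0$, set $g_n=0$. In either case, the equation $\Phi_n'(\hat{\boldsymbol\theta}_n)=\mathbf0$ becomes

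$$J(\hat{\mathbf v}-\mathbf v_0)=\{g-g_n(\hat{\boldsymbol\theta}_n)\}\,\mathbf e\mathbf B^{-1}+o(1).$$

Taking the inner product with $\mathbf e$ and using (4.15), we find $\mathbf e\cdot\hat{\mathbf v}\ge\mathbf e\cdot\mathbf v_0-o(1)$. As $\mathbf e\cdot\mathbf v_0>-b$, the condition in (4.16) holds at $\hat{\boldsymbol\theta}_n$ with $Q$-probability tending to one. Hence $\hat{\mathbf v}=\mathbf v_0+o(1)$, and $Q\{\hat{\mathbf v}\in O\}\to1$.

By (4.9)–(4.11), the left side of (1.10) is at least $-\frac V2\boldsymbol\xi\mathbf B\boldsymbol\xi^T-\mu bg$. As $b\downarrow(\mathbf e\cdot\mathbf v_0)_-$, this tends to $-I(\mathbf v_0)$ by (4.3). □

PROOF OF THEOREM 1.2. Let $\Xi=\min(\sigma_1,|\varepsilon_1|^{-1},\dots,|\varepsilon_m|^{-1})$. By independence, (1.4) and (1.12),

$$P\{\Xi^r>x\}\asymp x^{-\nu},\qquad x\ge1.$$

Multiplying $x,s_1,\dots,s_p$ by a common factor multiplies every $\hat w_k(\mathbf u)$ by that factor. An interior minimizer of $\Phi_n$ therefore satisfies $\sum\psi_k(\mathbf u)=0$. Since $\psi\ge-1$, this forces $\psi_{m+1}(\mathbf u)\le n$.

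On $\{\Xi\ge1\}$ we have $\sigma_j\asymp\sigma_1$ for $1\le j\le m+1$, and $\hat w_{m+1}(\mathbf u)\le C\sigma_1^2/\Xi^2$. Hence $\exp z_{m+1}(\mathbf u)\ge c\,\Xi$ throughout $U$. For large $K$, the event $\{\Xi^r>Kn,\ |\varepsilon_{m+1}|\ge1\}$ thus implies $\psi_{m+1}(\mathbf u)>n$ for all $\mathbf u\in U$. We conclude that

$$P\{\hat{\boldsymbol\theta}_n\in\partial U\}\ge cn^{-\nu}.$$

For the upper bounds, put

$$D=\sum_{k>m}(1+|\varepsilon_k|^r)(e^{r\iota_k}-1).$$

The bounds on the derivatives of $\phi$ give

$$\sum|\phi^{(j)}(X_k+\iota_k)-\phi^{(j)}(X_k)|\le CD,\qquad j=0,1,2.\tag{4.17}$$

In particular, $\Delta_n\le CD$. Since $\sigma_j^2\ge\beta_1^{j-1}\sigma_1^2$, we have $W_{m+1}(\lambda_0)\ge c\sigma_1^2/\Xi^2$. So (3.3) and (3.4) yield

$$e^{2\iota_k}-1\le C\,\Xi^2\exp(-\zeta_{m+1}-\dots-\zeta_{k-1}),\qquad k>m.$$

It follows that $D\le C(1+\Xi^r)S$, where

$$S=\sum_{k>m}(1+|\varepsilon_k|^r)\exp\{-\min(1,r/2)(\zeta_{m+1}+\dots+\zeta_{k-1})\}.$$

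The variable $S$ is independent of $\Xi$, and it has all moments by Minkowski's inequality. Hence $P\{D>x\}\le Cx^{-\nu}$. Lemma 4.1, with $x$ a small multiple of $n$, completes the proof of (1.13).

Now use Lemma 4.1 with $x=C\log n$, together with the boundedness of $U$. Outside an event of probability $O(n^{-2})$,

$$n|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|^2\le C\{\min(D,n)+\log n\}.\tag{4.18}$$

Events of probability $O(n^{-2})$ contribute $O(1/n)$ to $nE|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|^2$ and may be discarded.

If $\nu<1$, then $E\min(D,n)\le Cn^{1-\nu}$. So (4.18) and (1.13) give $E|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|^2\asymp n^{-\nu}$, and (1.14) fails.

If $\nu=1$, then by (1.7) and Fatou's lemma the event $\{|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|\le\delta\}$ contributes asymptotically at least $4\tau^2\operatorname{tr}\mathbf A^{-1}$ to $nE|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|^2$. By (1.13), its complement contributes at least $c\delta^2$. So (1.14) fails again.

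Let $\nu>1$. By (1.7), it suffices to show that $n|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|^2$ is uniformly integrable. On $\{D>\log n\}$, (4.18) bounds it by the integrable variable $CD$.

On $\{D\le\log n\}$, (4.18) gives $|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|\le\delta_n=C(\log n/n)^{1/2}$. Fix $a$ with $\varrho(a)<1$. Discarding an event of probability $O(n^{-2})$, we may assume that $T_k+|\varepsilon_k|^r\le C\log n$ for $1\le k\le n$. Also $e^{r\iota_k}\le1+\log n$ for $k>m$. By (3.1) and Lemma 3.5, $\Phi_n'''=O(n\log^Cn)$ on the ball $|\mathbf u-\boldsymbol\theta|\le\delta_n$. Together with (4.17), this gives on that ball

$$\Phi_n''(\mathbf u)=J\sum\mathbf d_k^T\mathbf d_k+\sum\big\{(\phi''(X_k)-J)\mathbf d_k^T\mathbf d_k+\psi(\varepsilon_k)z_k''(\boldsymbol\theta)\big\}+O(n^{1/2}\log^Cn).$$

The second sum is a martingale whose increments have bounded moments of every order. By Burkholder's inequality, it is at most $n^{3/4}$ in norm outside an event of probability $O(n^{-2})$. By (4.2), the smallest eigenvalue of $\Phi_n''$ is then at least $cn$ on the ball. Using $\Phi_n'(\hat{\boldsymbol\theta}_n)=\mathbf0$ and (4.17), we obtain

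$$n^{1/2}|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|\le Cn^{-1/2}|\Phi_n'(\boldsymbol\theta)|\le Cn^{-1/2}\Big|\sum\psi(\varepsilon_k)\mathbf d_k\Big|+C.$$

The right side is bounded in $L^4$, again by Burkholder's inequality. This proves uniform integrability, and hence (1.14). □
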